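# Sampling-Only Differential Privacy: Universal simulation and its cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample-and-threshold mechanism of Bharadwaj and Cormode releases a differentially private (DP) histogram with no randomness beyond the choice of sample. We ask which other computations can be made private in this way, and show that on finite domains all of them can. Every $(\epsilon,\delta)$-DP mechanism can be replaced by a deterministic function of one anonymous Poisson sample. The replacement keeps the amplified privacy guarantee up to constant factors, and is as accurate as the original after a bounded number of records is discarded. For small $\delta$ and records of at most $1/\delta$ bits, the optimal number to discard is $\Theta(\tau\log(1/\delta)/\log\tau)$, where $\tau=\Theta(\epsilon^{-2}\log(1/\delta))$. For larger domains, of size $B$, a dependence on $\log\log B$ appears and is unavoidable. As applications, we obtain high-dimensional sums and all quantiles from a single sample.

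## 1 INTRODUCTION

Private data analysis often begins with a random sample of a population, and then draws further randomness to protect it. For histograms, the second step is unnecessary. Bharadwaj and Cormode (2021), following Li et al. (2012) and Zhu et al. (2020), show that it suffices to suppress sampled counts below a threshold. The aggregator then needs no secret coins, and anyone entrusted with the sample can recompute the release exactly.

These mechanisms rely on many people holding the same value, and Bharadwaj and Cormode note that the technique is a poor fit even for general sums. In this paper, we ask whether the restriction comes from thresholding or from the absence of coins. *What can be computed privately by a deterministic function of the sampled histogram?*

**Our contributions.** Let $\tau=\Theta(\epsilon^{-2}\log(1/\delta))$. This is the count above which sampling alone protects a bucket.

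- We show that every DP mechanism has a sampling-only simulation. For populations of at most $N$ records from a domain of size $B$, it discards $O\big(\frac{\tau}{\log\tau}(\log\frac N\delta+\log\log B)\big)$ records (Theorem 1).
- We show that $\Omega\big(\frac{\tau}{\log\tau}\log\frac1\delta\big)$ records must be discarded for small $\delta$, even to answer one query of sensitivity one (Theorem 2). The bounds match when $N$ and $\log B$ are at most $1/\delta$.
- We show that no bound independent of $B$ is possible: a simple halfspace problem forces $\Omega(\log\log B)$ (Theorem 3).

Thresholding may lose $\tau$ records in every bucket, which is the whole sample when records are distinct. Our results say that losing $\log(1/\delta)/\log\tau$ buckets' worth suffices for every task, and is necessary for some. To our knowledge, neither a general simulation nor a lower bound on its cost was known.

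## 2 PRELIMINARIES

A dataset is a histogram over buckets $[B]$. We write $|D|$ for its number of records, $e_x$ for a single record in bucket $x$, and $S\le X$ for coordinatewise comparison. Let $\mathcal H$ be the set of histograms with at most $N$ records, so $|\mathcal H|\le(B+1)^N$.

Distributions $P,P'$ are $(\epsilon,\delta)$-*close* if $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$, and likewise with their roles exchanged. A mechanism is $(\epsilon,\delta)$-DP if its outputs on $D$ and $D+e_x$ are $(\epsilon,\delta)$-close whenever both lie in $\mathcal H$ (Dwork and Roth, 2014).

Throughout, $0<p\le 1/2$, $0<\epsilon\le1$ and $0<\delta\le\epsilon/4$. We set
$$\tau=\max\{1360,\ \lceil 24\epsilon^{-2}\ln(4/\delta)\rceil\},\qquad \Lambda=\ln(N/\delta)+\ln\ln(B+2),$$
and note that $\ln\tau=O(\Lambda)$. Our upper and lower bounds both use the identity in Lemma 1 of Bharadwaj and Cormode:
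$$\frac{\Pr[\mathrm{Bin}(k-1,p)=v]}{\Pr[\mathrm{Bin}(k,p)=v]}=\frac{k-v}{(1-p)k},\qquad 0\le v\le k.\tag{1}$$

**Computational model.** Each record of the population $D$ is sampled with probability $p$. The sample $X$ therefore has independent counts $X_i\sim\mathrm{Bin}(D_i,p)$. A *sampling-only* mechanism releases $f(X)$ for a fixed, public, deterministic function $f$. It sees no identifiers or arrival order, and the sample is used for this release only.

**Simulation.** Let $\mathcal M$ be $(\epsilon,\delta)$-DP. Running $\mathcal M$ on the sample gives $(O(p\epsilon),\delta)$-DP, which is the guarantee we aim to match. The case $\epsilon=1$ corresponds to the regime of Bharadwaj and Cormode.

We cannot in general match the output distribution of $\mathcal M$, since $f(X)$ takes at most $2^{|D|}$ values. We match its accuracy. Fix any measurable loss $\ell(S,y)\in[0,1]$, such as the indicator that $y$ is an unacceptable answer for $S$. Put $\ell_{\mathcal M}(S)=\mathsf E\,\ell(S,\mathcal M(S))$. We call $f$ a *$K$-simulation of $\mathcal M$ with overhead $r$* if:

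1. the mechanism $D\mapsto f(X)$ is $(Kp\epsilon,K\delta)$-DP; and
2. there is a histogram $\hat S\le X$, determined by $X$, with $|X|-|\hat S|\le r$ and
$$\mathsf E\,\ell(\hat S,f(X))\le \mathsf E\,\ell_{\mathcal M}(\hat S)+K\delta\quad\text{for every }D\in\mathcal H.$$

The histogram $\hat S$ serves only to state accuracy, and is not released.

## 3 SAMPLING-BASED SIMULATION

A first attempt is to hash the sample and use the result as the coins of $\mathcal M$. This fails for two reasons: the coins depend on the input of $\mathcal M$, and the sample may have very little entropy.

**Numeric Example.** Take $10^6$ copies of one value, with $p=0.1$ and $\delta=10^{-8}$. All but $\delta$ of the probability lies on a few thousand samples, so an observer can list the likely outputs. Now add one person with a different value. With probability $0.1$ the hash receives a new input, and nothing keeps the output on that list.

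Our mechanism sets aside a short prefix of the sample to supply coins. When the sample is too concentrated to supply them, it falls back on thresholding.

### 3.1 The Sample-and-Trim Mechanism

We first bound the number of coins needed. This auxiliary step combines standard tools, credited in Section 6. The proofs of Lemmas 1–4 are in the Appendix.

**Lemma 1.** *There is a $(2\epsilon,36\delta)$-DP mechanism $\mathcal M'$ that uses $\kappa_1=O(\Lambda)$ fair bits and has $\ell_{\mathcal M'}(S)\le\ell_{\mathcal M}(S)+4\delta$ for all $S\in\mathcal H$.*

Set $\kappa_0=\lceil\log_2(1/\delta)\rceil$, $\kappa=\kappa_0+\kappa_1$, and
$$t=2\Big\lceil\log_2\frac{|\mathcal H|^22^\kappa}{\delta}\Big\rceil,\quad \eta=\frac{\delta^2 4^{-\kappa}}{4t},\quad T=\tau+\Big\lceil\frac{8\tau}{\ln\tau}\ln\frac{8N}{\delta^3\eta}\Big\rceil,\quad W=\Big\lceil\frac2\epsilon\ln\frac1\delta\Big\rceil .$$

**Trimming.** Give bucket $i$ the weight $w_i=\min(X_i,\tau)$. Spend a budget of $T$ on the buckets in order:
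$$b_i=\min\Big\{w_i,\Big(T-\sum_{l<i}w_l\Big)_+\Big\},\qquad S_i=X_i-\min\{b_i,\ X_i\bmod\tau\}.$$
We call $S$ the *trimmed sample* and $\sigma=(\sum_iw_i-T)_+$ the *surplus*, and write $V=(S,\sigma)$. The *rounded sample* $R$ has $R_i=\tau\lfloor X_i/\tau\rfloor=\tau\lfloor S_i/\tau\rfloor$, so it is a function of $V$.

**The gate.** Let $\tilde\pi(\sigma)=1/(1+e^{-\epsilon(\sigma-W/2)})$. Define $\pi(0)=0$, and $\pi(\sigma)=1$ for $\sigma\ge W$. For other $\sigma$, obtain $\pi(\sigma)$ by rounding $\tilde\pi(\sigma)$ to a multiple of $2^{-\kappa_0}$. Then $|\pi-\tilde\pi|\le\delta$. A unit step in $\sigma$ changes $\tilde\pi$ and $1-\tilde\pi$ by factors of at most $e^\epsilon$. Hence coins of bias $\pi(\sigma)$ and $\pi(\sigma+1)$ are $(\epsilon,4\delta)$-close.

**The answer.** For each histogram $R$, fix an answer $y^*(R)$ with $\ell(R,y^*(R))\le\ell_{\mathcal M}(R)$. The map $y^*$ need not be private. Given $V$ and a string $z\in\{0,1\}^\kappa$, use the first $\kappa_0$ bits to open a gate with probability $\pi(\sigma)$, and set
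$$F(V,z)=\begin{cases}(S,\ \mathcal M'(S))&\text{if the gate is open, using the other $\kappa_1$ bits as coins,}\\ (R,\ y^*(R))&\text{otherwise.}\end{cases}$$
Finally, $(\hat S,f(X))=F(V,h(X))$, where $h:\mathcal H\to\{0,1\}^\kappa$ is a fixed public function supplied by Lemma 4.

### 3.2 Main Simulation Results

Trimming is stable when a record is added to a small bucket.

**Lemma 2.** *Suppose $X_x\le\tau-2$. Replacing $X$ by $X+e_x$ leaves $R$ unchanged, raises $\sigma$ by at most one, and either leaves $S$ unchanged or adds one record to it.*

The next lemma is the main technical step. Whenever the gate can open, the sample remains unpredictable even to someone who knows $V$. Roughly, a bucket of weight $w$ supplies $\Omega(\log(1+w))$ bits, which is $\Omega((\log\tau)/\tau)$ bits per unit of budget.

**Lemma 3.** *Fix $D\in\mathcal H$. With probability at least $1-\delta$, the realized sample $s$ has surplus zero or satisfies $\Pr[X=s\mid V=V(s)]\le\eta$.*

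It follows that one hash function serves all populations, including those chosen with knowledge of the hash.

**Lemma 4.** *Draw $h$ from a $t$-wise independent family with uniform values, and let $U$ be uniform on $\{0,1\}^\kappa$ and independent of $X$. With probability at least $1-\delta$ over $h$, for every $D\in\mathcal H$ the laws of $F(V,h(X))$ and $F(V,U)$ are within total variation distance $2\delta$.*

**Theorem 1.** *For every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ and every loss $\ell$, sample-and-trim is $(20p\epsilon,70\delta)$-DP and satisfies $\mathsf E\,\ell(\hat S,f(X))\le\mathsf E\,\ell_{\mathcal M}(\hat S)+8\delta$. In particular, it is a $70$-simulation, with overhead*
$$r=T+W=O\!\left(\frac{\tau\Lambda}{\log\tau}\right).$$

*Proof.* Fix $h$ satisfying Lemma 4, and call $F(V,U)$ the *ideal* mechanism.

When the gate is open, $|X|-|S|\le\sum_i b_i\le T$. When it is closed, $\sigma<W$, so $|X|-|R|\le\sum_iw_i\le T+W$. This bounds the overhead.

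Under the ideal mechanism, $\ell(\hat S,y)-\ell_{\mathcal M}(\hat S)$ has expectation at most $4\delta$, by Lemma 1 and the choice of $y^*$. This quantity lies in $[-1,1]$, so passing to the real mechanism adds at most $4\delta$.

For privacy, let $D'=D+e_x$ and $k=D'_x$. There are two cases.

**Case 1.** $kp\ge\tau/2$. The ratio in (1) equals $1-\frac{v-kp}{(1-p)k}$. When $|v-kp|\le\epsilon kp/2$, it lies in $[1-p\epsilon,1+p\epsilon]\subseteq[e^{-2p\epsilon},e^{2p\epsilon}]$. By a Chernoff bound, the other values of $v$ have probability at most $2e^{-\epsilon^2kp/12}\le\delta/2$ under $D'$. They have probability at most $\delta$ under $D$, because (1) never exceeds $2$. So the two samples are themselves $(2p\epsilon,\delta)$-close, and the same holds after applying $f$.

**Case 2.** $kp<\tau/2$. Let $X$ be a sample of $D$, and fix a set of answers. Let $P$ and $P^+$ be the probabilities that the ideal mechanism answers in this set when given $X$ and $X+e_x$ respectively. Its probability under $D'$ is then $P'=(1-p)P+pP^+$.

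Condition on $X$. If $X_x\le\tau-2$, then Lemma 2 and the composition of the gate with $\mathcal M'$ show that the two answers are $(3\epsilon,40\delta)$-close. For the remaining samples,
$$p\Pr[X_x\ge\tau-1]\le\Pr[\mathrm{Bin}(k,p)\ge\tau]\le e^{-\tau/6}\le\delta.$$
Hence $pP^+\le e^{3\epsilon}pP+21\delta$ and $pP\le e^{3\epsilon}pP^++21\delta$. These give
$$P'\le\big(1+p(e^{3\epsilon}-1)\big)P+21\delta,\qquad \big(1-p(1-e^{-3\epsilon})\big)P\le P'+21\delta.$$
So each of $P,P'$ is at most $(1+20p\epsilon)$ times the other, plus $42\delta$. By Lemma 4, passing to the real mechanism adds at most $2\delta+(1+20p\epsilon)2\delta\le24\delta$. ∎

**Remark.** Lemma 1 is not efficient. If $\mathcal M$ already uses only $\kappa_1$ bits, we can take $\mathcal M'=\mathcal M$ and obtain overhead $O(\tau(\kappa_1+\Lambda)/\log\tau)$. The hash can be a polynomial of degree less than $t$ over a binary field, truncated to $\kappa$ bits. Then $f$ is computable in polynomial time whenever $\mathcal M$ and $y^*$ are.

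## 4 LOWER BOUNDS ON THE OVERHEAD

### 4.1 Dependence on the Privacy Parameters

The overhead in Theorem 1 is nearly the square of $\log(1/\delta)/\epsilon$, the error of the Laplace mechanism at confidence $1-\delta$. We show that this is necessary for testing fit to a reference histogram.

Given $K\ge1$, put
$$c=\frac1{20000K^3},\quad L=\ln\frac1\delta,\quad j=\Big\lfloor\frac{cL}{\ln\tau}\Big\rfloor,\quad a=\lfloor c\tau\rfloor,\quad m=ja.$$
Let $H^*$ have $a$ records in each of the first $j$ buckets. We consider populations of at most $5m/p$ records, all in these buckets. Call $D$ *near* if $\|pD-H^*\|_1\le m/100$, and *far* if $\|pD-H^*\|_1\ge m/5$.

**Theorem 2.** *For every $K\ge1$ there is a constant $C$ such that the following holds when $\delta\le(p\epsilon)^C$, $B\ge j$ and $N\ge5m/p$.*

*(a) No sampling-only $(Kp\epsilon,K\delta)$-DP mechanism distinguishes near from far populations with error probability at most $\sqrt\delta$.*

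*(b) For some $(\epsilon,0)$-DP mechanism and some loss, every $K$-simulation has overhead greater than $m/100=\Omega_K(\tau\log(1/\delta)/\log\tau)$.*

*Proof.* We have $L\ge C\ln2$. For large $C$ this gives $\tau\le25L/\epsilon^2$ and $\ln\tau\le\ln(25L)+2L/C$. Thus $L$, $j$, $a$ and $\epsilon m/L$ all tend to infinity with $C$, uniformly in $p,\epsilon,\delta$. We take them to be sufficiently large.

For $1\le u\le k$, we use the bound
$$\Pr[\mathrm{Bin}(k,p)=u]=\Pr[\mathrm{Bin}(k,u/k)=u]\,e^{-k\,\mathrm{KL}(u/k\|p)}\ge\frac1{\sqrt{8u}}\exp\Big(-\frac{2(u-kp)^2}{kp}\Big).\tag{2}$$
It follows from the standard Stirling bound on binomial coefficients, together with $\mathrm{KL}(q\|p)\le(q-p)^2/(p(1-p))$.

(a) Suppose that $f$ is such a test. Let $A$ be the set of histograms $s$ on $[j]$ with $|s|\le4m$ and $f(s)=\text{near}$.

*Step 1: accuracy confines $A$.* For $|s|\le4m$, let $D^s$ have counts $\lceil s_i/p\rceil$. Then $|D^s|\le5m/p$ and $\|pD^s-s\|_1\le j\le m/100$. By (2), each bucket of a sample from $D^s$ agrees with $s$ with probability at least $1/(10\sqrt m)$. Since $m\le\tau^2$,
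$$\Pr\nolimits_{D^s}[X=s]\ge(10\sqrt m)^{-j}\ge\tau^{-2j}\ge\delta^{2c}>\sqrt\delta.\tag{3}$$
So $f(s)$ cannot be a wrong answer for $D^s$. It follows that $H^*\in A$, and that every $s\in A$ has $\|s-H^*\|_1\le m/4$.

*Step 2: an extreme member of $A$.* Choose $s\in A$ with the most empty buckets, and let $Z\subseteq[j]$ be those buckets. Let $A_Z$ consist of the members of $A$ that vanish on $Z$. By maximality, they are positive throughout $[j]\setminus Z$.

At most $j/4$ buckets have $|s_i-a|\ge a$, so some bucket $i$ has $0<s_i<2a$. Replace $s$ by a member of $A_Z$ with the smallest count in bucket $i$, and call that count $u$. Then $1\le u<2a$.

*Step 3: two neighbors that $f$ separates.* Put $\gamma=2K\epsilon$ and $k=\max\{u,\lfloor u/(p(1+\gamma))\rfloor\}$. Obtain $D'$ from $D^s$ by setting its $i$th count to $k$, and let $D=D'-e_i$. Write $\alpha'$ and $\alpha$ for the probabilities that their samples lie in $A$.

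Any such sample lies in $A_Z$, so its $i$th count is at least $u$. By (1),
$$\alpha\le\frac{k-u}{(1-p)k}\,\alpha'\le e^{-p\gamma}\alpha',$$
where the last step holds because either $k=u$ or $u/k\ge p(1+\gamma)$.

Both populations have expected sample size at most $1.3m$. So $|X|>4m$ has probability at most $e^{1.3m}2^{-4m}\le\delta$. Privacy now gives
$$\alpha'\le e^{Kp\epsilon}(\alpha+\delta)+K\delta\le e^{-Kp\epsilon}\alpha'+(e^K+K)\delta.$$
Therefore $\alpha'\le2(e^K+K)\delta/(p\epsilon)\le\sqrt\delta$ for large $C$.

On the other hand, $0\le u-kp\le\gamma u+1$ and $kp\ge u/(2(1+\gamma))$. Hence
$$\frac{2(u-kp)^2}{kp}\le8(1+\gamma)(\gamma^2u+1)\le24K(200K^2cL+1)=0.24L+24K.$$
Using (2) for bucket $i$, and treating the others as in (3),
$$\alpha'\ge\Pr\nolimits_{D'}[X=s]\ge e^{-24K}\delta^{0.24+2c}>\sqrt\delta.$$
This is a contradiction.

(b) Let $\mathcal M$ answer "near" when $\|S-H^*\|_1+\mathrm{Lap}(1/\epsilon)\le m/10$, and "far" otherwise. Charge loss $1$ for answering "far" when $\|S-H^*\|_1\le m/20$, or "near" when $\|S-H^*\|_1\ge3m/20$. Charge $0$ in all other cases. Then $\ell_{\mathcal M}\le e^{-\epsilon m/20}\le\delta$.

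Apply Bernstein's inequality to each of the $2^j$ signed sums of the counts. This shows that $\|X-pD\|_1\le m/100$ except with probability $2^je^{-\Omega(m)}\le\delta$. With overhead at most $m/100$, we then have $\|\hat S-pD\|_1\le m/50$, so a wrong answer about $D$ incurs loss $1$. Such a simulation errs with probability at most $(K+2)\delta\le\sqrt\delta$, contradicting (a). ∎

When also $N,\log B\le1/\delta$, we have $\Lambda=\Theta(L)$. Theorems 1 and 2 then determine the worst-case overhead up to a constant factor.

### 4.2 Dependence on the Domain

The error of sample-and-threshold does not depend on $B$. A general simulation cannot share this property. We use the local Borsuk–Ulam theorem of Chase et al. (2024):

*If $d\ge2$ and finitely many open sets cover the unit sphere in $\mathbb R^d$, none containing an antipodal pair, then some point lies in more than $d/2$ of them.*

Let the buckets be a set of unit vectors in $\mathbb R^d$, closed under negation, such that every unit vector is at distance less than $1/200$ from one of them. We can take $B=2^{O(d)}$. A histogram is *clustered* if its records all lie within $1/200$ of one unit vector. For $y\in\mathbb R^d$, let $\mathrm{err}(S,y)$ count the records $x$ of $S$ with $\langle y,x\rangle\le0$.

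**Theorem 3.** *Let $p=1/2$ and $N=\lfloor\log_9(d/2)\rfloor\ge2$.*

*(a) Some $(\epsilon,0)$-DP mechanism $\mathcal M$ has $\mathsf E\,\mathrm{err}(S,\mathcal M(S))\le|S|/200+1/\epsilon$ for every clustered $S$.*

*(b) If $\delta'\le1/(100N)$, every sampling-only $(1/4,\delta')$-DP mechanism has $\mathsf E\,\mathrm{err}(X,f(X))>N/100$ on some clustered population of size $N$.*

*Consequently, for $\epsilon=1/(2K)$ and $\delta\le1/(100KN)$, every $K$-simulation of $\mathcal M$ for the loss $\mathrm{err}/N$ has overhead at least $N/200-2K-1$. For fixed $K$ this is $\Omega(\log\log B)$.*

*Proof.* (a) Draw a standard Gaussian vector $g$, and let $\Delta=\mathrm{err}(S,-g)-\mathrm{err}(S,g)$, which has sensitivity one. Output $g$ if $\Delta+\mathrm{Lap}(1/\epsilon)\ge0$, and $-g$ otherwise.

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. So the better of $\pm g$ has expected error at most $|S|/200$. The noisy choice adds at most $|\Delta|e^{-\epsilon|\Delta|}\le1/\epsilon$.

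(b) Suppose that $f$ violates the claim. For a unit vector $\omega$, let $\mu_\omega(x)$ be proportional to $(1/200-\|x-\omega\|)_+$. This distribution on buckets is continuous in $\omega$, and $\mu_{-\omega}(-x)=\mu_\omega(x)$. Put $\mathrm{err}_\omega(y)=\mu_\omega\{x:\langle y,x\rangle\le0\}$, so that $\mathrm{err}_\omega(y)+\mathrm{err}_{-\omega}(y)\ge1$.

Let $n=N-1$, and draw $x_1,\dots,x_n,x$ independently from $\mu_\omega$. Let $X$ be a sample of the population $x_1,\dots,x_n$, and let $Y=f(X)$.

*The output is usually accurate for $\mu_\omega$.* Put $\alpha=\Pr[\langle f(X+e_x),x\rangle\le0]$ and $\beta=\Pr[\langle Y,x\rangle\le0]=\mathsf E\,\mathrm{err}_\omega(Y)$. By symmetry, the expected error on a population of $N$ independent draws is $N\alpha/2$, so $\alpha\le1/50$. Privacy gives $\beta\le e^{1/4}(\alpha+\beta)/2+\delta'$, and hence $\beta\le2\alpha+3\delta'\le0.06$. Thus $\mathrm{err}_\omega(Y)<1/2$ with probability at least $0.88$.

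*The output usually has large probability.* Let $Q_i$ be the law of $Y$ given $x_1,\dots,x_i$, and write $Q_0=Q^\omega$. Replacing $x_i$ by a fresh draw takes two neighboring steps. So $Q_i(A)\le2Q_{i-1}(A)+3\delta'$ for every set $A$.

For $A=\{y:Q_i(y)>4Q_{i-1}(y)\}$, this gives $Q_i(A)\le6\delta'$. A union bound shows that $Q_n(Y)\le4^nQ_0(Y)$ with probability at least $0.94$. Since $f$ is deterministic and $p=1/2$, we always have $Q_n(Y)\ge2^{-n}$.

Combining these facts, for every $\omega$ some output $y$ has $Q^\omega(y)\ge8^{-n}$ and $\mathrm{err}_\omega(y)<1/2$. The finitely many open sets
$$\{\omega:\ Q^\omega(y)>9^{-n},\ \mathrm{err}_\omega(y)<1/2\},\qquad y\in f(\mathcal H),$$
therefore cover the sphere, and none contains an antipodal pair. Some $\omega$ lies in more than $d/2$ of them. As $Q^\omega$ has total mass one, $9^n>d/2$, contrary to the choice of $N$.

Finally, a $K$-simulation with overhead $r$ has expected error at most $r+N/200+1/\epsilon+NK\delta$ on clustered populations. Comparing with (b) gives the last claim. ∎

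## 5 SUMS AND QUANTILES VIA SIMULATION

In this section $\delta\le1/N$, and $m=p|D|$ is the expected sample size. Both mechanisms below are sampling-only and $(20p\epsilon,70\delta)$-DP. Their error bounds hold with probability $1-O(\delta)$.

**Lemma 5.** *For records in $\{0,1\}^d$, all $d$ column sums of $D$ can be estimated to within*
$$\frac1p\cdot O\Big(\sqrt{m\log(d/\delta)}+\frac{\sqrt d\,\log(d/\delta)}{\epsilon}+\frac{\tau\log(d/\delta)}{\log\tau}\Big).$$

*Proof.* Apply Theorem 1 to the Gaussian mechanism, and divide the answer by $p$. Let the loss indicate that some column sum of $S$ is missed by more than a suitable multiple of $\sqrt d\log(d/\delta)/\epsilon$, so that $\ell_{\mathcal M}\le\delta$. Each discarded record moves a sum by at most one, and $\Lambda=O(\log(d/\delta))$. Bernstein's inequality bounds the sampling error. ∎

For constant $\epsilon$, a sample of $\tilde O(\sqrt d)$ records thus estimates all $d$ means to constant accuracy, as it does with Gaussian noise. This holds even when the sample has far fewer than $d$ bits of entropy.

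**Lemma 6.** *For $B\ge2$ ordered buckets, all prefix counts of $D$ can be estimated to within*
$$\frac1p\cdot O\Big(\sqrt{m\log(1/\delta)}+\frac{\log^2B\,\log(B/\delta)}{\epsilon}+\frac{\tau\Lambda}{\log\tau}\Big).$$

*Proof.* Let $\mathcal M$ add Laplace noise of scale $O(\log B/\epsilon)$ to the count of every dyadic interval. Each prefix is a union of $O(\log B)$ such intervals, which gives the middle term. Proceed as in Lemma 5, noting that the prefixes cut out at most $N+1$ distinct subsets of $D$. ∎

Prefix counts give all quantiles, and hence bucket boundaries that adapt to the data. The quantile protocols of Bharadwaj and Cormode draw a fresh sample at each level, whereas this uses one sample in total.

## 6 RELATED WORK

**Privacy from sampling.** Chaudhuri and Mishra (2006) study when a sample is itself safe to publish. Li et al. (2012) define DP under sampling and establish it for safe $k$-anonymization. Our model is the deterministic case of their definition. Zhu et al. (2020) and Bharadwaj and Cormode (2021) treat heavy hitters and histograms. The deterministic mechanisms in these works report frequent cells of a partition that is fixed before the sample is drawn. Case 1 of Theorem 1 is essentially their argument. The division between people who are hidden in a crowd and people who barely affect the output is the idea of crowd-blending privacy (Gehrke et al., 2012). Noiseless privacy (Bhaskar et al., 2011) assumes a distribution on the data, while our populations are worst-case.

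**Randomness and DP.** Canonne et al. (2025) and Ghentiyala et al. (2026) answer linear queries with few random bits. Those bits are independent of the input and always available, neither of which holds here. Lemma 1 combines the union bound of Newman (1991) with a Poisson representation (Li and El Gamal, 2018). Its polynomially decaying weights are in the spirit of Liu et al. (2024).

**Extraction.** A sample of distinct records at rate $1/2$ is a zero-fixing source (Cohen and Shinkar, 2015). Extraction by a fixed $t$-wise independent function follows Trevisan and Vadhan (2000), and our gate resembles propose-test-release (Dwork and Lei, 2009). The new ingredient is a stable trimming rule that leaves enough conditional entropy for every population.

**Topological lower bounds.** Hopkins and Moran (2025) show that sufficiently private algorithms with few coins have an output of large probability. Our version of this step is an elementary max-information bound (cf. Rogers et al., 2016). The covering argument in Theorem 3 follows the application of local Borsuk–Ulam to large-margin halfspaces by Blondal et al. (2025).

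## 7 CONCLUDING REMARKS

One anonymous sample supplies all the randomness that approximate DP needs, at an additive cost that we have determined in the usual parameter range. Our constants are large, and the general construction is not efficient, so Theorem 1 establishes what is possible and is not yet a practical protocol.

Three questions remain open. Theorem 2 concerns error probabilities polynomial in $\delta$, and a smaller overhead may suffice for constant error probability. When $\log\log B$ dominates $\Lambda$, Theorems 1 and 3 differ by a factor of $\tau/\log\tau$. Finally, our proofs use the independence of the counts, and do not cover samples of fixed size.

## A Omitted technical material

**Proof of Lemma 1.** Let $\nu$ be the sum of the laws of $\mathcal M(S)$ over $S\in\mathcal H$. Let $g_S\in[0,1]$ be the density of $\mathcal M(S)$ with respect to $\nu$. For $a\ge0$ and $u>0$, put $\psi(a,u)=a^2/(a+u)^2$. This is increasing in $a$, and
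$$\psi(e^\epsilon a,u)\le e^{2\epsilon}\psi(a,u),\qquad\int_0^\infty\psi(a,u)\,du=a,\qquad\int_{a/\delta}^\infty\psi(a,u)\,du\le\delta a.$$
Define $\phi_S(y,u)=\psi(g_S(y),u)\,\mathbf 1[u\le g_S(y)/\delta]$. For neighbors $S,S'$, integration against $d\nu\,du$ gives
$$1-\delta\le\int\phi_S\le1,\qquad\int\phi_S\,\ell(S,y)\le\ell_{\mathcal M}(S),$$
$$\int\mathbf 1[\phi_S>0]\le\frac1\delta,\qquad\int(\phi_S-e^{2\epsilon}\phi_{S'})_+\le9\delta.$$
To check the last bound, let $g=\min(g_S,e^\epsilon g_{S'})$. Privacy gives $\int(g_S-g)\,d\nu\le\delta$. Pointwise,
$$\phi_S-e^{2\epsilon}\phi_{S'}\le\big[\psi(g_S,u)-\psi(g,u)\big]+e^{2\epsilon}\big[\psi(g_{S'},u)-\phi_{S'}\big].$$
Each bracket is nonnegative and has integral at most $\delta$.

Now draw a Poisson process of points $(y,u)$ with $u\le1/\delta$ and intensity $\Gamma\,d\nu\,du$, where $\Gamma=3\delta^{-3}\ln(9|\mathcal H|^2)$. The four bounds above involve at most $4|\mathcal H|^2$ integrands. Each has values in $[0,1]$ and integral at most $1/\delta$.

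By Bernstein's inequality, the sum of such an integrand over the points, divided by $\Gamma$, is within $\delta$ of its integral except with probability $2e^{-\Gamma\delta^3/3}$. These probabilities sum to less than one. Fix a point set for which no exception occurs.

Let $P_S$ place mass $\phi_S(y,u)/\Gamma$ on $y$ for each point. It has total mass within $2\delta$ of one, at most $2\Gamma/\delta$ atoms, and loss at most $\ell_{\mathcal M}(S)+\delta$. For neighbors, $P_S(A)\le e^{2\epsilon}P_{S'}(A)+10\delta$.

Normalize $P_S$, and round it to a probability distribution whose masses are multiples of $2^{-\kappa_1}$, where $\kappa_1=\lceil\log_2(2\Gamma/\delta^2)\rceil=O(\Lambda)$. This moves $P_S$ by at most $3\delta$ in $\ell_1$. Take the result as the law of $\mathcal M'(S)$. Its loss is at most $\ell_{\mathcal M}(S)+4\delta$, and its additive privacy term is at most $(13+3e^2)\delta\le36\delta$. ∎

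**Proof of Lemma 2.** List $w_i$ tokens for each bucket $i$, in bucket order. Then $b_i$ counts the tokens of bucket $i$ among the first $T$. The new record adds one token at the end of the run of bucket $x$, so $\sigma$ rises by at most one. This bucket stays below $\tau$. Hence $R$ is unchanged, and $S_x=X_x-b_x$ both before and after.

If the new token is not among the first $T$, no $b_i$ changes and $S$ gains $e_x$. Otherwise $b_x$ rises by one and $S_x$ is unchanged. In that case at most one token, of a later bucket $i$, leaves the first $T$. This raises $S_i$ by at most one. ∎

**Proof of Lemma 3.** Put $\lambda=(\ln\tau)/(8\tau)$. Let $\rho_i$ be the conditional probability of the realized value of $X_i$ given $R_i$. It is a function of $X_i$.

*One bucket.* We claim that
$$\mathsf E\sqrt{\rho_ie^{\lambda w_i}}\le1.\tag{4}$$
Write $\mu=pD_i$, $u=\min(\mu,\tau)$ and $P(v)=\Pr[X_i=v]$. Since $p\le1/2$, the characteristic function of $X_i$ has modulus at most $e^{-\mu(1-\cos\theta)/2}$. Fourier inversion gives
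$$\max_vP(v)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+\mu(1-\cos\theta)/2}=(1+\mu)^{-1/2}.$$
Divide the nonnegative integers into blocks $I_q=[q\tau,(q+1)\tau)$. Summing over blocks of positive probability,
$$\mathsf E\rho_i=\sum_q\sum_{v\in I_q}\frac{P(v)^2}{P(I_q)}\le G,\qquad\text{where } G=\sum_q\max_{v\in I_q}P(v).$$
We show that $G\le(1+u)^{-1/4}$.

Suppose $\mu\le255$, and put $z=(1+\mu)^{1/4}\le4$. Markov's inequality gives $G\le z^{-2}+\mu/\tau$. This is at most $z^{-1}$, because
$$z^{-1}-z^{-2}=\frac{\mu}{z^2(z+1)(z^2+1)}\ge\frac\mu{1360}.$$

Suppose instead $\mu>255$. Set aside a block containing a mode of $P$, and its neighbors. By unimodality, the maximum on any other block is at most the average on the adjacent block nearer the mode. These averages sum to at most $1/\tau$. Since $u\ge255$,
$$G\le3(1+\mu)^{-1/2}+1/\tau\le4(1+u)^{-1/2}\le(1+u)^{-1/4}.$$

Concavity gives $\ln(1+u)\ge(u/\tau)\ln\tau$, so $\mathsf E\rho_i\le e^{-2\lambda u}$. Also $\mathsf Ee^{\lambda w_i}\le\min\{e^{(e^\lambda-1)\mu},e^{\lambda\tau}\}\le e^{2\lambda u}$. Cauchy–Schwarz now yields (4).

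*A prefix of buckets.* By independence and (4), the products $\prod_{i<j}\sqrt{\rho_ie^{\lambda w_i}}$ form a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-\delta/2$ they all stay below $2/\delta$.

When $\sigma>0$, let $J$ be the first index with $\sum_{i\le J}w_i\ge T$. Then $\sum_{i<J}w_i=T-b_J$, where $1\le b_J\le\min(\tau,D_J)$. On the event above,
$$\prod_{i<J}\rho_i\le4\delta^{-2}e^{-\lambda(T-\tau)}.\tag{5}$$

*The cost of revealing where the prefix ends.* For fixed $(j,b)$, put
$$\alpha_{j,b}=\Pr\Big[\sum_{i<j}w_i=T-b\ \Big|\ R_1,\dots,R_{j-1}\Big].$$
The probability that both $\sum_{i<j}w_i=T-b$ and $\alpha_{j,b}\le\delta/(2N)$ is at most $\delta/(2N)$. There are at most $N$ pairs with $1\le b\le D_j$. So, except with probability $\delta/2$, either $\sigma=0$ or $\alpha_{J,b_J}>\delta/(2N)$.

Take a sample $s$ with $\sigma>0$ that avoids both exceptional events. Consider the class of samples that agree with $s$ in $(R_i)_{i<J}$, in $\sum_{i<J}w_i$, and in $(X_i)_{i\ge J}$. They all have the same $J$ and $b_J$. They also have the same value of $V$, because $S_i=R_i$ for $i<J$.

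Hence $\Pr[X=s\mid V=V(s)]$ is at most the conditional probability of $s$ within this class. By independence and (5), that probability is
$$\frac{\prod_{i<J}\rho_i}{\alpha_{J,b_J}}\le\frac{8N}{\delta^3}e^{-\lambda(T-\tau)}\le\eta.\qquad∎$$

**Proof of Lemma 4.** Fix $D$, a value $v$ of $V$ with positive probability and positive surplus, and a string $z\in\{0,1\}^\kappa$. Put $a_s=\Pr[X=s\mid V=v]$, and consider
$$\Sigma=\sum_{s:\,a_s\le\eta}a_s\big(\mathbf 1[h(s)=z]-2^{-\kappa}\big).$$
The $t$-th moment of $\Sigma$ is the same as for a fully random $h$. The terms in parentheses are centered and lie in $[-1,1]$, and the squares of their coefficients sum to at most $\eta$. As $t$ is even, comparison with random signs and Khintchine's inequality give $\mathsf E\Sigma^t\le(t\eta)^{t/2}$. By Markov's inequality and the choice of $\eta$,
$$\Pr[|\Sigma|>\delta2^{-\kappa}]\le2^{-t}.$$
There are at most $|\mathcal H|^22^\kappa$ triples $(D,v,z)$. So, with probability at least $1-\delta$, all of them have $|\Sigma|\le\delta2^{-\kappa}$.

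Fix such an $h$. Given $V=v$, the law of $h(X)$ is within total variation distance $\delta/2+\beta_v$ of uniform, where $\beta_v=\sum_{s:\,a_s>\eta}a_s$. By Lemma 3, the sum of $\Pr[V=v]\beta_v$ over values with positive surplus is at most $\delta$. When the surplus is zero, the gate is closed and $F(v,z)$ does not depend on $z$. Averaging over $v$ gives total variation distance at most $3\delta/2$. ∎
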